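\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\CO}{\mathsf{CO}}
\newcommand{\LNS}{\mathsf{LNS}}
\newcommand{\CLUB}{\mathsf{CLUB}}
\newcommand{\keeper}{\mathit{keeper}}

\begin{document}

\title{Distributed Dynamic Gossip Among a Known Number of Agents Takes $\Theta(n\,\alpha(n))$ Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic gossip, the two agents in a call exchange all the secrets and all the telephone numbers that they know. A central planner can inform $n$ agents of all secrets with fewer than $2n$ calls on every weakly connected graph. We determine the worst-case number of calls when the graph is unknown, each agent decides from its own history whom to call, and an adversary chooses who calls next. If the agents know $n$, the answer is $\Theta(n\,\alpha(n))$, where $\alpha$ is the inverse Ackermann function. So no distributed protocol is linear. The lower bound holds even if the agents know each other's names, exchange their entire histories in every call, share random bits, and only have to succeed with a fixed positive probability. The upper bound is attained by a deterministic protocol whose calls carry nothing but numbers and secrets. It uses the value of $n$ and the order of the telephone numbers. The lower bound also shows that the asynchronous resource discovery algorithm of Abraham and Dolev for networks of known size sends an asymptotically optimal number of messages.
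\end{abstract}

\section{Introduction}

\paragraph*{Gossip}
Each of $n$ agents has a secret, and in a telephone call two agents tell each other all the secrets they have heard. The first question asked about this setting was how many calls it takes until everyone knows everything. For $n\geq 4$ agents who can all call each other the answer is $2n-4$ \cite{tijdeman,baker}. On any connected graph $2n-3$ calls suffice: collect the secrets along a spanning tree and send them back. Both schedules come from a planner who sees the graph.

\paragraph*{Distributed dynamic gossip}
In distributed gossip there is no planner, and each agent chooses its calls from what it has observed \cite{attamah,apt}. Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber \cite{dynamic,epistemic} study distributed gossip that is also \emph{dynamic}. An agent can only call agents whose numbers it has, and numbers are exchanged along with secrets. In \cite{dynamic} they characterize the graphs on which six protocols succeed. In particular Call Once ($\CO$), in which two agents may talk if they have not talked before, succeeds under every schedule on every weakly connected graph. No protocol succeeds on any other graph.

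This settles where the problem can be solved, but leaves open the original question of how many calls it takes. Three of the six protocols have infinite executions. The other three, among them $\CO$ and Learn New Secrets ($\LNS$), have executions of length $\binom n2$. We ask for the best bound that any protocol can achieve.

\paragraph*{Agents who arrive late}
Suppose that nobody has the number of agent $s$, and that $s$ has the numbers of $y_1,\dots,y_k$. The scheduler holds $s$ back until the other agents have fallen silent. It may be that $y_1,\dots,y_k$ have long been in touch with each other, so that one call from $s$ is enough. It may also be that $s$ is the only connection between $y_k$ and the rest, so that $s$ must not stop before that side has been reached. Agent $s$ can call all $k$ agents, or it can look for evidence that they are connected. This evidence is quickly found only if many agents are kept up to date, which also costs calls. We show that no protocol escapes this dilemma with a constant number of calls per agent.

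\paragraph*{Resource discovery}
The spreading of addresses over a weakly connected graph is known in distributed computing as resource discovery \cite{harchol}. The closest work to ours is that of Abraham and Dolev \cite{abraham}. For asynchronous networks of known size they give an algorithm with $O(n\,\alpha(n))$ messages, based on set union with path compression \cite{tarjan75}. They prove a matching lower bound, by reduction from set union, for a different problem, \emph{ad-hoc} resource discovery. There the size is unknown and the nodes have to maintain paths of pointers to a leader. When the size is known, nothing has to be maintained before the last agent appears, and we know of no earlier superlinear lower bound.

Our hard graphs alternate balanced unions with random queries, on a time scale given by an Ackermann recursion. This pattern comes from the lower bounds for set union of Tarjan \cite{tarjan79} and of Fredman and Saks \cite{fredman}. Their models limit what one step can read or write, whereas one call transfers everything that two agents know. We therefore give a direct proof.

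\paragraph*{Calls without messages}
The algorithm of \cite{abraham} is not a gossip protocol in the sense of \cite{dynamic}. Its nodes send instructions and point to particular addresses. A gossiping agent can do neither, as a call merely replaces two sets by their union. We let agents transmit a bit by the direction in which three calls go round a triangle. Signalling by direction on a cycle is taken from the work of Censor-Hillel, Cohen, Gelles and Sela \cite{defective} on static networks with a designated root. Here the agents must set up many overlapping triangles without a root, at a constant cost each. Even then, spelling out telephone numbers bit by bit would be too expensive. Our protocol only ever refers to the least agent whose secret two partners share.

\paragraph*{Results}
We consider protocols that succeed under every schedule on all weakly connected graphs, and we count calls in the worst case. If the agents know nothing about $n$, a short argument shows that the $\binom n2$ calls of $\CO$ are optimal (Proposition~\ref{prop.unknown}). Our main result is that the optimum is $\Theta(n\,\alpha(n))$ if they know $n$ (Theorem~\ref{thm.main}). The lower bound (Theorem~\ref{thm.lower}) allows arbitrary messages, a known set of agents, randomization and error, and it uses one fixed scheduler. The upper bound (Theorem~\ref{thm.upper}) uses exactly the calls of \cite{dynamic}. Its protocol is local in their sense, but it lies outside the small language of conditions that defines their six protocols: agents remember their histories and compare telephone numbers.

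\paragraph*{Outline}
Section~\ref{sec.model} has the definitions. Section~\ref{sec.lower} proves the lower bound and Section~\ref{sec.upper} the upper bound. Section~\ref{sec.conclusion} concludes. Two technical lemmas are proved in the Appendix.

\section{Gossip graphs and local protocols}\label{sec.model}

\subsection{Gossip graphs}

We follow \cite{dynamic}. Agents are identified with their telephone numbers, so the set $A$ of agents is a set of $n$ natural numbers. A secret is identified with its owner.

\begin{definition}[Gossip graph, call]
A \emph{gossip graph} is a triple $G=(A,N,S)$ with $N,S\subseteq A^2$. Agent $x$ knows the numbers in $N_x=\{y\mid Nxy\}$ and the secrets in $S_x=\{y\mid Sxy\}$. It is an \emph{expert} if $S_x=A$. The graph is \emph{initial} if $S_x=\{x\}\subseteq N_x$ for all $x$. The \emph{call} $xy$ is possible if $y\in N_x\setminus\{x\}$. It gives both agents the numbers $N_x\cup N_y$ and the secrets $S_x\cup S_y$. The result of a call sequence $\sigma$ is written $(A,N^\sigma,S^\sigma)$.
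\end{definition}

Protocols always start from an initial gossip graph. Edges, out-degrees and weak connectivity refer to the initial relation $N$ without its loops.

\subsection{Local protocols}

\begin{definition}[History, protocol]
The \emph{plain history} of $x$ consists of $x$, the initial set $N_x$ and, for each call involving $x$, the partner, the direction, and the sets $N_x$ and $S_x$ after that call. The \emph{full history} also records, for each call, the full history that the partner had before it. A \emph{plain protocol} assigns to every plain history a set of possible calls by its owner, the \emph{permitted} calls. A \emph{full-information protocol} does the same for full histories. A \emph{randomized} protocol is a probability distribution over protocols.
\end{definition}

The six protocols of \cite{dynamic} are plain. A full-information protocol can simulate any conversation during a call. A protocol \emph{knows $n$}, or \emph{knows $A$}, if it may depend on $n$, or on $A$. Knowing $A$ does not change which calls are possible.

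\begin{definition}[Success, cost]
An \emph{execution} is a sequence of permitted calls that is continued until all agents are experts or no call is permitted. A protocol is \emph{strongly successful} on $G$ if every execution is finite and makes all agents experts. Its \emph{cost} on $G$ is the supremum of the lengths of its executions.
\end{definition}

We write $f^{(p)}$ for the $p$-fold iterate of $f$, and define
\[
\Ack_0(j)=j+1,\qquad \Ack_{d+1}(j)=\Ack_d^{(j+1)}(j),\qquad \alpha(n)=\min\{d\geq1\mid \Ack_d(1)\geq n\}.
\]

\subsection{Elementary results}

The first fact is from \cite[Section 2.3]{dynamic}.

\begin{lemma}\label{lem.basic}
For every possible call sequence $\sigma$ on an initial gossip graph, $y\in S^\sigma_x$ implies $N_y\subseteq N^\sigma_x$. In particular $S^\sigma\subseteq N^\sigma$.
\end{lemma}

The second explains why we let the agents know $n$.

\begin{proposition}\label{prop.unknown}
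Suppose that a single full-information protocol is strongly successful on the weakly connected graphs of all sizes. Then for every $n$ it has cost at least $\binom n2$ on some such graph with $n$ agents. Protocol $\CO$ attains this bound.
\end{proposition}

\begin{proof}
Let $G_i$ have agents $1,\dots,i$ and an edge from every other agent to $1$. An execution on $G_i$ is also permitted on $G_{i+1}$, where it extends to a successful execution. The extension brings the secret of $i+1$ to $i$ agents, so it has at least $i$ calls. Summing over $i<n$ gives $\binom n2$. Protocol $\CO$ uses each pair at most once, and is strongly successful on weakly connected graphs \cite[Section 3]{dynamic}.
\end{proof}

\section{No protocol is linear}\label{sec.lower}

Fix $k\geq2$ and $n$ with $\alpha(n)\geq 2k+6$. We may take $A=\{1,\dots,n\}$. The \emph{run} of a protocol on a graph is the execution that always selects the lexicographically least permitted call. So the least agent who is permitted to call does so.

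We first run a protocol on a random reference graph. We then show that a late agent who is dealt with in a few calls can usually be moved into a weakly connected graph on which the same calls lead to failure. Up to Theorem~\ref{thm.lower}, fix a full-information protocol that knows $A$, and a number $T$ of calls.

\subsection{The reference graph}

Late agents arrive in \emph{stages} $1,\dots,R$, where
\[
F_0(\ell)=\ell+1,\qquad F_{d+1}(\ell)=F_d^{(k^{\ell+3})}(\ell),\qquad R=F_k(0).
\]
We divide the stages into nested \emph{intervals}. The interval of depth $0$ is $(0,R]$. An interval of depth $i$ has the form $(\ell,F_{k-i}(\ell)]$. If $i<k$, the recursion splits it into $k^{\ell+3}$ consecutive intervals of depth $i+1$. The intervals of depth $k$ are single stages. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem.size}
$6k^{k(R+2)}\leq n$.
\end{lemma}

Let $m$ be the largest multiple of $k^{k(R+2)}$ with $6m\leq n$, so that $m\geq n/12$. We allot $m$ \emph{probes} to the interval $(0,R]$, and every interval shares its probes equally among the intervals into which it splits. By the choice of $m$ all shares are integers, and $k^R$ divides $m$.

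\begin{definition}[Reference graph]
There are $m$ \emph{terminals}, without outgoing edges. Each is a \emph{block} of level $0$. For $t=1,\dots,R$, divide the blocks of level $t-1$ in a fixed way into groups of $k$, and add the following agents of stage $t$.
\begin{itemize}
\item Every group has a \emph{joiner}, with an edge to one fixed terminal in each of its blocks.
\item Every probe of stage $t$ independently chooses a uniformly random group, and a uniformly random terminal in each block of that group. It has edges to these $k$ \emph{targets}.
\end{itemize}
A block of level $t$ consists of the blocks of a group, its joiner, and the probes that chose it. This uses fewer than $3m$ agents. The remaining agents, at least $3m$, are \emph{connectors} and have no edges. In the order of $A$ the terminals come first, then the stages in turn, each with its joiners before its probes, and then the connectors.
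\end{definition}

Consider the run on the reference graph. The \emph{turn} of a joiner or probe $s$ begins at the first moment when no agent smaller than $s$ is permitted to call. It ends at the first moment when no agent up to and including $s$ is permitted to call. A turn may be empty, and if it never ends then later turns do not begin. The calls of a stage are those in the turns of its agents.

All edges lead to terminals, and the permissions of an agent change only when it takes part in a call. This gives three facts.
\begin{itemize}
\item[(a)] Before the turn of $s$, the run involves only agents smaller than $s$ and depends only on their edges.
\item[(b)] In the turn of $s$, every caller is $s$ or took part in an earlier call of that turn.
\item[(c)] At the end of stage $\ell$, the members of a block of level $\ell$ know only numbers in that block.
\end{itemize}

\subsection{Deep probes}

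Let $s$ be a probe of stage $t$. Let $I_0\supseteq\dots\supseteq I_k=\{t\}$ be the intervals containing $t$, with left endpoints $0=\ell_0\leq\dots\leq\ell_k=t-1$. Let $Z_i$ be the union of the blocks of level $\ell_i$ that contain a target of $s$. Thus $Z_0\subseteq\dots\subseteq Z_k$, and $Z_0$ is the set of targets.

\begin{definition}[Timely, deep]
Probe $s$ is \emph{timely} if its turn ends within the first $T$ calls. A probe $s$ whose turn begins is \emph{deep} if, for every $i<k$, no member of $Z_i$ took part in a call of a stage in $I_{i+1}$ before that turn.
\end{definition}

\begin{lemma}\label{lem.deep}
The expected number of timely probes that are not deep is at most $2T/k$.
\end{lemma}

\begin{proof}
Let $c(I)$ be the number of calls among the first $T$ that belong to stages in $I$. Fix $s$ and $i<k$, and condition on the choices of the earlier probes. By (a) this determines the run before the turn of $s$. Suppose that the turn begins within $T$ calls. The calls made so far in $I_{i+1}$ are then counted in $c(I_{i+1})$, and each involves at most two blocks of level $\ell_i$. Every terminal is a target of $s$ with probability $k/m$, so a given block of level $\ell_i$ contains a target with probability at most $k^{\ell_i+1}/m$. Hence $s$ is timely and violates the condition for $i$ with probability at most
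\[
2\,\mathbb E[c(I_{i+1})]\;k^{\ell_i+1}/m .
\]
The interval $I_{i+1}$ has at most $m/k^{\ell_i+3}$ probes, and they have the same $\ell_i$. Together they contribute at most $2\,\mathbb E[c(I_{i+1})]/k^2$. The intervals of depth $i+1$ are disjoint, so the sum over them is at most $2T/k^2$. Now sum over the $k$ values of $i$.
\end{proof}

\begin{lemma}\label{lem.short}
If $s$ is deep and its turn has at most $k$ calls, then every participant other than $s$ lies in $Z_{k-1}$ and took part in no call of stage $t$ before that turn.
\end{lemma}

\begin{proof}
Let $i<k$. When the turn begins, the members of $Z_i$ have had no call since the end of stage $\ell_{i+1}$. By (c) they know only numbers in $Z_{i+1}$. We show that for $1\leq p\leq k$ the first $p$ calls stay within $\{s\}\cup Z_{p-1}$. The first call is from $s$ to a target. If the claim holds for $p<k$, then the participants so far know only numbers in $\{s\}\cup Z_p$, and by (b) one of them makes the next call. The last assertion is the definition of deep for $i=k-1$.
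\end{proof}

\subsection{Where short turns lead to failure}

\begin{definition}[Trap]
Let $s$ be a probe of stage $t$, let $y$ be one of its targets, and let $B$ be the block of level $t-1$ containing $y$. Put $U=\{s\}\cup(Z_k\setminus B)$. The \emph{trap} $G(s,y)$ is obtained from the reference graph as follows. Delete the outgoing edges of all agents of stages $t,\dots,R$ except $s$. Arrange the connectors in a directed path. Give each non-connector outside $U$ an incoming edge from a connector, using a different connector each time.
\end{definition}

The trap has out-degree at most $k$. It is weakly connected: the connectors hold $A\setminus U$ together, each block is held together by its own edges, and $s$ has an edge to $y$ and to each block of level $t-1$ in $U$.

\begin{lemma}\label{lem.trap}
Suppose that $s$ is deep, that its turn has at most $k$ calls, and that no member of $B$ takes part in it. Then in the run on $G(s,y)$ agent $s$ never learns the secret of agent $n$.
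\end{lemma}

\begin{proof}
The runs on the trap and on the reference graph agree up to the end of stage $t-1$. At that moment no non-connector other than $s$ is permitted to call in the trap. By Lemma~\ref{lem.short}, the participants of the turn of $s$ now have the histories that they have in the reference run when that turn begins. In both runs, the other agents smaller than $s$ stay silent unless they are called. So the run on the trap continues with the calls of that turn, and after them no non-connector is permitted to call.

These calls are all within $U$. By (c) and the construction, nobody outside $U$ knows a number in $U$. Therefore no member of $U$ ever takes part in another call. Agent $n$ is a connector and has not yet been in a call.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $k\geq2$ and $\alpha(n)\geq2k+6$. For every randomized full-information protocol that knows $A$, and every $T$, there is a weakly connected graph on $A$ of out-degree at most $k$ on which the following holds. The probability that the run brings the secret of the largest agent to all agents within $T$ calls is at most
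\[
\frac{37\,T}{kn}.
\]
\end{theorem}

\begin{proof}
We may assume $T\geq n-1$, as otherwise the probability is zero. First fix the protocol. There are $km$ pairs $(s,y)$ of a probe and one of its targets. Call a pair \emph{good} if, in the run on $G(s,y)$, agent $s$ learns the secret of $n$ within $T$ calls. We count the good pairs in three cases.

(Case 1: $s$ is timely and not deep.) By Lemma~\ref{lem.deep} the expected number of such pairs is at most $2T$.

(Case 2: $s$ is timely and deep.) If the turn of $s$ has $L$ calls, then $s$ is in at most $L$ good pairs. This is trivial for $L\geq k$. For $L<k$ it follows from Lemma~\ref{lem.trap}, since by (b) there are at most $L$ participants other than $s$. The timely turns together have at most $T$ calls, so this case gives at most $T$ pairs.

(Case 3: $s$ is not timely.) Let $t^*$ be the stage of the first turn that does not end within $T$ calls. If $s$ belongs to a later stage, then the first $T$ calls on $G(s,y)$ are those of the reference run and do not involve $s$. Stage $t^*$ has at most $m/k^3$ probes. So this case gives at most $m/k^2$ pairs.

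A uniformly random pair in a random reference graph is therefore good with probability at most
\[
\frac{3T}{km}+\frac1{k^3}\;\leq\;\frac{36\,T}{kn}+\frac1{k^3}\;\leq\;\frac{37\,T}{kn}.
\]
The distribution of this random trap does not depend on the protocol. So we can average over a randomized protocol, and then select a single trap for which the bound holds.
\end{proof}

With $k=\lfloor\alpha(n)/2\rfloor-3$, success with any fixed positive probability on all weakly connected graphs takes $\Omega(n\,\alpha(n))$ calls. The same follows for the setting of \cite{abraham}, where a node can send a message to any node whose address it knew initially or has received.

\begin{corollary}\label{cor.discovery}
Suppose that a deterministic asynchronous message-passing algorithm knows $n$, and ensures on every weakly connected graph that some node learns all addresses. Then it sends $\Omega(n\,\alpha(n))$ messages in the worst case, whatever their size.
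\end{corollary}

\begin{proof}
Let every agent simulate its node, and deliver its outgoing messages in order with one call each. In addition, an agent who knows $n$ numbers calls the least agent once. The least agent, once it knows $n$ numbers, calls all others and then calls them all again. This full-information protocol is strongly successful, and its cost exceeds the number of messages by at most $3n$.
\end{proof}

\section{A plain protocol of optimal cost}\label{sec.upper}

We define a plain protocol $\CLUB$ that does not use $n$, falls silent after $O(n\,\alpha(n))$ calls, and leaves at least one expert. Knowledge of $n$ is then only needed to let the expert recognize this. In this section $N_x$ and $S_x$ denote the current sets.

\subsection{Messages made of calls}

An agent is \emph{ready} if it knows at least three secrets. If $x$ is not ready, $x=\min S_x$ and $N_x\neq S_x$, then $x$ calls $\min(N_x\setminus S_x)$. This is an \emph{early call}. Agents who are not ready make no other calls, and every agent makes at most two early calls.

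\begin{definition}[Link]
A \emph{link} is a set of two agents. Its \emph{opening call} is the first call between them after which they are ready. From then on it is \emph{open}. The link $\{x,y\}$ is \emph{admissible} from the first moment at which one of its ends, say $x$, is ready, knows the number of $y$, and has $\min S_x\in\{x,y\}$.
\end{definition}

A \emph{message} is a letter from a fixed finite alphabet, possibly accompanied by a \emph{name}, which is an agent whose secret the sender knows. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem.messages}
Suppose that ready agents send messages, over admissible links, to agents whose numbers they know. There are plain rules for handling these messages with the following properties. Early calls and additional opening calls may occur at any time.
\begin{enumerate}
\item The messages from one agent to another are handled in order. On receiving a message, an agent knows all the secrets that the sender knew when sending it.
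\item A message without a name is received when it is handled. A message with name $h$ either \emph{arrives} or is \emph{lost}. If it arrives at $x$, then $x$ receives it with the name, and at some moment $x$ was ready with $\min S_x=h$. If it is lost, then it is not received, and the sender knows a secret smaller than $h$. The sender learns the outcome before any reaction to the message reaches it.
\item If $M$ messages have been sent, the rules have made $O(M)$ calls. Each went to an agent whose secret the caller knew, or to whom the caller had sent a message.
\item If the rules permit no call, then all messages have been handled.
\end{enumerate}
\end{lemma}

An agent may also send a message to itself. It is handled at once, and a name arrives iff it is the least secret that the agent knows. Items 1 and 2 remain true.

\subsection{Clubs}

The agents are partitioned into \emph{clubs}, which merge over time. The least member of a club is its \emph{hub}. Hubs are the agents whose names we can pass on. However, a large club loses its hub whenever it meets one smaller agent, so pointers from old hubs to new hubs would form long chains. Each club therefore also has a \emph{keeper}, chosen by rank, and old hubs point to keepers.

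Initially every agent forms a club, is its hub and its keeper, and has rank $1$. A hub is \emph{active} until it \emph{retires}, which is permanent. We write $\keeper(h)$ for the keeper of the club of $h$ if $h$ is active, and for the keeper at the time of retirement otherwise. Agent $h$ stores $\keeper(h)$, and every agent $x$ stores its rank $r(x)$. Nobody stores a list of members. Only ready agents apply the rules below.

\paragraph*{Searches}
There are two \emph{lines} $i=1,2$. On line $i$, agent $x$ operates two \emph{nodes} $K_i(x)$ and $H_i(x)$, each with a queue of requests. Initially $K_i(x)$ points to $H_i(x)$. Node $H_i(h)$ has no pointer while $h$ is active, and afterwards points to $K_i(\keeper(h))$. A node that has a pointer, a non-empty queue and no outstanding request of its own sends a request to the node to which it points. Agent $x$ \emph{searches for $y$} on line $i$ by sending a request to $K_i(y)$ on its own behalf. Each request states the kind of node or search from which it comes.

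An active hub $h$ \emph{serves} line $i$ by sending the name $h$ to the sender of the first request in the queue of $H_i(h)$. The service proceeds as follows.
\begin{itemize}
\item A request is deleted from its queue if the name arrives at its sender.
\item A node at which the name arrives passes it to the sender of the first request in its own queue. If it is a $K$-node, it also redirects its pointer to $H_i(h)$. Its own request stops being outstanding when it learns whether the name it passed on arrived.
\item If the name is lost, the agent who tried to pass it sends \emph{abort} to $h$.
\item If the name arrives at a searcher, the search is \emph{answered by $h$}. The searcher sends $h$ a \emph{reply} stating the kind of search.
\end{itemize}
The hub is \emph{busy} from the start of a service until it has received the abort or dealt with the reply. An active hub $h$ is \emph{available} if it is not busy and $\min S_h=h$. There are three kinds of searches.

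\paragraph*{Applications}
An active hub $h$ that is not busy and has $\min S_h<h$ retires, and notifies $q=\keeper(h)$. From then on $H_i(h)$ discards all requests from $K_i(q)$, including those in its queue. On receiving the notice, $q$ erases the pointers of $K_1(q)$ and $K_2(q)$, cancels their outstanding requests, and searches for $\min S_q$ on line 1. This search is an \emph{application}.

When hub $g$ receives the reply to the application, it compares the ranks of $q$ and $\keeper(g)$. It lets both count upwards in step, until one reports that it has reached its rank. The two clubs then merge, with hub $g$. The agent of larger rank wins and becomes the keeper. In a tie $\keeper(g)$ wins and its rank increases by one. The hub informs both agents, and $q$ points $K_i(q)$ to $H_i(g)$ for $i=1,2$. In the analysis we date the changes of club, rank and pointer to the decision of $g$.

\paragraph*{Checks}
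A hub $g$ \emph{checks} $y$ by searching for $y$ on line 1. The check is \emph{pending} until it is answered, and does not make $g$ busy. If it is answered by $g$, nothing more is done. Otherwise it \emph{fails}, and $g$ takes a ticket for $y$, even if $g$ has retired in the meantime.

\paragraph*{Tickets}
Agent $x$ \emph{takes a ticket} for $y$ by searching for $y$ on line 2. The ticket is \emph{pending} until the answering hub receives the reply. At that moment this hub checks $x$.

\begin{definition}[Protocol $\CLUB$]
The protocol consists of the early calls, the rules of Lemma~\ref{lem.messages}, the rules above, and the following rules. Choices between applicable rules are made in any fixed way.
\begin{enumerate}
\item An available hub $g$ serves line 1 if the queue of $H_1(g)$ is non-empty.
\item An available hub $g$ without a pending check serves line 2 if the queue of $H_2(g)$ is non-empty.
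\item An available hub $g$ without a pending check, and with $N_g\neq S_g$, checks $\min(N_g\setminus S_g)$.
\item If an early call $xy$ makes $x$ ready, then $x$ at once takes a ticket for $\min S_x$, or for $y$ if $\min S_x=x$.
\item If an early call does not make its parties ready, they are \emph{twins}. A ready agent opens the link to its twin if it is not yet open. Directly after the opening call, each twin takes a ticket for the least secret that they know.
\end{enumerate}
\end{definition}

An agent has at most one twin. Line 2 exists so that a hub can postpone tickets while it waits for a check, and still answer the checks and applications of others.

\begin{lemma}\label{lem.invariants}
The following hold throughout.
\begin{enumerate}
\item Messages between different agents use admissible links.
\item Pointers stay within clubs. A search for $y$ can only be answered by the hub of the club of $y$.
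\item The hub of a club is its least member and knows the secrets of all members.
\item The keeper of a club has a larger rank than all other members. The sum of all ranks is less than $2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the steps of the protocol.

(1) When $x$ starts an application or a search by rules 3--5, $\min S_x$ is $x$ or the agent searched for. A ticket after a failed check reuses the link of that check. Names travel back over the links of requests. Every other message passes between an agent and a present or former hub whose name has arrived at that agent. Such a link is admissible by Lemma~\ref{lem.messages}.2.

(2) Every new pointer leads to a node of the same club. A service follows requests backwards, and these follow pointers up to the request of the searcher.

(3) By Lemma~\ref{lem.messages}.1, the keeper of a retired hub $h$ searches for some $y<h$. The answering hub $g$ satisfies $g\leq y<h$. So the clubs are different and $g$ is the least member of their union. The notice and the reply carry the secrets of $h$ to $g$.

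(4) A merge preserves the first claim and adds at most one to the sum. There are fewer than $n$ merges.
\end{proof}

\subsection{Why $\CLUB$ makes few calls}

\begin{lemma}\label{lem.services}
There are at most $9n$ searches and at most $10n$ services.
\end{lemma}

\begin{proof}
Each agent retires at most once, so there are at most $n$ applications.

A hub $g$ starts a check by rule 3 or at the end of a service begun by rule 2. So it has at most one pending check, and none while it serves line 2. If a check fails, a name other than $g$ has arrived at $g$, and hence $\min S_g<g$. Then $g$ is never available again and starts no further check. So at most $n$ checks fail. Rules 4 and 5 give at most two tickets per agent. Thus there are at most $3n$ tickets, and these cause at most $3n$ checks.

Consider a check of $y$ by rule 3 that is not the last check of $g$. It is answered by $g$, so at that time $y$ is in the club of $g$. When it started we had $y\notin S_g$, so $y$ was not in that club. Hence $g$ performed a merge while the check was pending. There are therefore at most $2n$ checks by rule 3, and at most $9n$ searches in all.

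A hub that receives an abort knows a smaller secret, by Lemma~\ref{lem.messages}, and never serves again. So every service other than the last one of its hub answers a search.
\end{proof}

The next proof is Tarjan's analysis of path compression \cite{tarjan75}, in the form given in \cite[Section 21.4]{clrs}. We include it because a change of keeper moves parents in a way that the usual statement does not cover.

\begin{lemma}\label{lem.compression}
The total number of arrivals of names at nodes is $O(n\,\alpha(n))$.
\end{lemma}

\begin{proof}
Fix a line $i$. Suppose that $x$ has lost a comparison of ranks, so that $r(x)$ no longer changes. If $K_i(x)$ points to $H_i(h)$, let the \emph{parent} of $x$ be $p(x)=\keeper(h)$. Whenever $p(x)$ is set or changed, it becomes the current keeper of the club of $x$. By Lemma~\ref{lem.invariants}.4, $r(p(x))$ exceeds $r(x)$ and never decreases.

Let $d(x)$ be the largest $d$ with $r(p(x))\geq\Ack_d(r(x))$, and let $e(x)$ be the largest $e$ with $r(p(x))\geq\Ack_{d(x)}^{(e)}(r(x))$. Ranks are at most $n$, so $0\leq d(x)\leq\alpha(n)$ and $1\leq e(x)\leq r(x)$. The pair $(d(x),e(x))$ never decreases lexicographically. Over all $x$ it increases at most $2n(\alpha(n)+1)$ times.

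A service by $h$ alternates between $H$-nodes and $K$-nodes. Let it reach the $K$-nodes of $x_1,\dots,x_L$ in this order. Since $h$ is busy, the ranks in its club are fixed while the name travels. For $j\geq2$, the node $K_i(x_j)$ pointed to the node of a retired hub, which points to $K_i(x_{j-1})$. So $x_j$ is not the current keeper, and its old parent is $x_{j-1}$. Its new parent is the current keeper $q$.

Suppose that $2\leq l<j$ and that $d(x_l)=d(x_j)=d$ before the service. Then, with the old value of $e(x_j)$,
\[
r(q)\;\geq\;r(x_{l-1})\;\geq\;\Ack_d(r(x_l))\;\geq\;\Ack_d(r(x_{j-1}))\;\geq\;\Ack_d^{(e(x_j)+1)}(r(x_j)).
\]
So the pair of $x_j$ increases. This applies to all but at most $\alpha(n)+2$ of the agents $x_1,\dots,x_L$. The claim now follows from Lemma~\ref{lem.services}.
\end{proof}

\begin{proposition}\label{prop.count}
Every $\CLUB$-permitted sequence has $O(n\,\alpha(n))$ calls.
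\end{proposition}

\begin{proof}
We count messages, including those that an agent sends to itself. By Lemma~\ref{lem.services} there are $O(n)$ notices, aborts, replies, requests of searchers, lost names, and names arriving at searchers. A comparison takes $O(r(x))$ messages, where $x$ is the loser. Every agent loses at most once, so comparisons take $O(n)$ messages. A request of a node is met by the arrival of a name, or is cancelled, or is the last request of that node. There are at most $2n$ cancellations and $4n$ nodes.

By Lemma~\ref{lem.compression} the total is $O(n\,\alpha(n))$. In particular, the internal computation between two calls always ends. Now apply Lemma~\ref{lem.messages}.3, and add at most $2n$ early calls and at most $n$ opening calls between twins.
\end{proof}

\subsection{Why $\CLUB$ produces an expert}

The calls that implement messages also spread secrets. A hub may therefore learn the secret of an agent outside its club, and never check that agent by rule 3. The tickets ensure that the two clubs merge nevertheless.

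At each moment, let $\approx$ be the least equivalence relation that relates the members of each club, the searcher and the agent searched for in each pending check or ticket, and any twins whose link is not open.

\begin{lemma}\label{lem.equivalence}
The relation $\approx$ only grows, and $y\in S_x$ implies $x\approx y$.
\end{lemma}

\begin{proof}
When a check of $y$ by $g$ ends, either $y$ is in the club of $g$ or a ticket takes its place. When a ticket of $x$ for $y$ ends, the hub of the club of $y$ checks $x$. When the link between twins opens, both take a ticket for the same agent. So no pair is ever removed from $\approx$.

For the second claim it suffices to show, by induction, that the parties of each call are related after it. An early call $xy$ makes them twins, or gives $x$ a ticket for $y$, or gives $x$ a ticket for some $z<x$. In the last case the secret of $z$ came from $y$, since $x$ knew no smaller secret before. So $x\approx z\approx y$.

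Any other call goes to an agent whose secret the caller knows, or to whom it has sent a message. A message to an agent whose secret the sender does not know can only go to an agent that the sender has checked by rule 3. In both cases the parties are already related.
\end{proof}

\begin{proposition}\label{prop.expert}
If $\CLUB$ has been run on a weakly connected graph until it permits no call, then some agent is an expert.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.messages}.4 all messages have been handled. Every message of a service or a comparison is acted on at once, so no hub is busy. Hence every ready active hub $g$ is available, and the queue of $H_1(g)$ is empty.

Suppose that a search for $y$ on line $i$ is unanswered, and that the club of $y$ has an active hub $g$. Then $y$ and $g$ are ready, and the queue of $K_i(y)$ is non-empty. The pointers from $K_i(y)$ lead to $H_i(g)$, because ranks increase from an agent to its parent and the $K$-node of the keeper points to $H_i(g)$. Each node on the way has a request in the next queue. (A discarded request has by now been cancelled, so it does not prevent a new one.) Thus the queue of $H_i(g)$ is non-empty, and $i=2$.

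If some club has a retired hub, take the least such hub $h$. Its keeper has an unanswered application for some $y<h$. The hub of the club of $y$ is smaller than $h$ and hence active. This contradicts the previous paragraph. So all clubs have active hubs, and no check is pending. By rule 2 the queue of $H_2(g)$ is empty for each of these hubs $g$, so no ticket is pending. By rule 3 each ready one has $N_g=S_g$. By rule 5, twins whose link is not open are both not ready.

Every class of $\approx$ is therefore a club with a ready hub, an agent who has had no call, or two twins who have had no other call. In each case the least member $g$ knows the secrets of all members and has $N_g=S_g$. In the last two cases the equality holds because no early call is permitted. By Lemma~\ref{lem.equivalence}, $S_g$ is exactly the class. By Lemma~\ref{lem.basic}, no edge of the initial graph leaves the class. As this holds for all classes and the graph is weakly connected, there is only one class. So $g$ is an expert.
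\end{proof}

\begin{theorem}\label{thm.upper}
There is a deterministic plain protocol that knows $n$, uses telephone numbers only by comparing and calling them, and is strongly successful at cost $O(n\,\alpha(n))$ on every weakly connected graph. It stops by itself within that many calls.
\end{theorem}

\begin{proof}
An agent who knows fewer than $n$ secrets follows $\CLUB$. An agent who becomes an expert abandons $\CLUB$. If it is the least agent, it calls every other agent once. Otherwise it calls the least agent once.

Consider any permitted sequence, without stopping it when all are experts. Experts make at most $2n$ calls, and at most $n$ calls turn their caller into an expert. After each remaining call neither party is an expert, so all earlier calls of these two parties are also among the remaining calls. The remaining calls thus form a $\CLUB$-permitted sequence, and Proposition~\ref{prop.count} bounds their number.

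When no call is permitted there is an expert, since otherwise we contradict Proposition~\ref{prop.expert}. Then the least agent is an expert, and it has informed everyone.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm.main}
Among plain protocols that know $n$ and are strongly successful on all weakly connected graphs with $n$ agents, the least worst-case cost is $\Theta(n\,\alpha(n))$. The same holds for full-information protocols that know $A$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm.upper} with Theorem~\ref{thm.lower} for $k=\lfloor\alpha(n)/2\rfloor-3$. If $\alpha(n)<10$, use the trivial lower bound $n-1$.
\end{proof}

\section{Conclusions and further research}\label{sec.conclusion}

\paragraph*{Conclusions}
The table gives the optimal worst-case number of calls for strong success on all weakly connected graphs.

\begin{center}
\begin{tabular}{|l|c|c|l|}
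\hline
The protocol knows & plain & full information & \\
\hline
nothing about $n$ & $n(n-1)/2$ & $n(n-1)/2$ & Proposition~\ref{prop.unknown}\\
the number of agents & $\Theta(n\,\alpha(n))$ & $\Theta(n\,\alpha(n))$ & Theorem~\ref{thm.main}\\
the set of agents & $\Theta(n\,\alpha(n))$ & $\Theta(n\,\alpha(n))$ & Theorem~\ref{thm.main}\\
\hline
\end{tabular}
\end{center}

\paragraph*{Relevance}
The function $\alpha$ grows too slowly to be observed, and we have not tried to make our constants small. What the results show is which resources matter. Knowing the number of agents reduces a quadratic cost to an almost linear one. After that, free conversation, shared randomness and a list of all names together save only a constant factor. An unbounded factor still separates the agents from a planner who sees the graph.

\paragraph*{Further research}
Our protocol depends on the order of the numbers, whereas the protocols of \cite{dynamic} are invariant under renaming of the agents. We do not know whether a deterministic plain protocol with that invariance can reach $O(n\,\alpha(n))$ calls. It would also be interesting to find the optimal cost on restricted classes, such as the suns on which $\LNS$ is strongly successful, and under a random scheduler. Our lower bound covers neither case.

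\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem.size}]
We have $\Ack_2(j)=(j+1)2^{j+1}-1$. So for $j\geq2$,
\[
\Ack_3(j)\;\geq\;\Ack_2(\Ack_2(j))\;\geq\;2^{(j+1)2^{j+1}}\;\geq\;6j^{\,j(j+2)} .
\]
We claim that $F_d(\ell)\leq\Ack_{2d+3}(j)$ whenever $j\geq\max(k,\ell)$. This is clear for $d=0$. Assume it for $d$, and put $J=\Ack_3(j)\geq k^{\ell+3}$. Then
\[
F_{d+1}(\ell)\;\leq\;\Ack_{2d+3}^{(J)}(j)\;\leq\;\Ack_{2d+4}(J)\;\leq\;\Ack_{2d+4}^{(2)}(j)\;\leq\;\Ack_{2d+5}(j).
\]
Hence $k$ and $R$ are at most $\Ack_{2k+3}(k)$, and
\[
6k^{k(R+2)}\;\leq\;\Ack_3(\Ack_{2k+3}(k))\;\leq\;\Ack_{2k+4}(k)\;\leq\;\Ack_{2k+5}(1)\;<\;n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.messages}]
\textbf{Witnesses.} After the opening call of a link $\{u,v\}$, its ends know the same set $C$ of at least three secrets. The \emph{witness} of the link is $\max(C\setminus\{u,v\})$. Both ends can compute it and call it.

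If the link is admissible, its witness is larger than $\min(u,v)$. Indeed, one end at some time has a set $X$ of at least three secrets with $\min X\in\{u,v\}$. The sets $X$ and $C$ belong to the same agent, so one contains the other. Hence $X\cap C$ has an element outside $\{u,v\}$, and this element exceeds $\min X$.

\medskip\noindent
\textbf{The rules.} The calls on a link up to and including the opening call have no meaning in these rules. This covers all early calls. An agent who needs a link that is not open first opens it.

A ready agent is \emph{free}, a \emph{chair}, or a \emph{guest}, and is initially free. An open link is \emph{idle}, \emph{flagged}, \emph{invited}, or \emph{reserved}, and is initially idle. Calls change its state as follows, so both ends know the state.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
state & call by the smaller end & call by the larger end\\
\hline
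idle & invited & flagged\\
flagged & invited & reserved (a \emph{knock})\\
invited & reserved (a \emph{knock}) & reserved (an \emph{acceptance})\\
\hline
\end{tabular}
\end{center}
\begin{itemize}
\item[(i)] A free agent $v$ with an unhandled message for $u<v$ flags their link if it is idle.
\item[(ii)] A free agent $u$ that has an unhandled message for $v>u$, or a flagged link to $v>u$, becomes the chair of a \emph{session} on $\{u,v\}$. Let $z>u$ be the witness of this link. The chair invites the smaller of $v$ and $z$ by calling it, and waits for its acceptance. It then does the same with the larger.
\item[(iii)] A free agent accepts an invitation from a smaller agent, and thereby becomes its guest.
\item[(iv)] After both acceptances, $u$ calls $v$. This tells $v$ that the session is on $\{u,v\}$, so $v$ knows $z$. Agent $v$ calls $z$ until one of these calls is a knock. This tells $z$ that it is the witness, and who the other guest is. Then $z$ calls $u$.
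\item[(v)] Agent $u$ transmits $b$ bits and calls $v$, and then $v$ transmits $b$ bits. Here $b$ is a constant that depends on the alphabet. A bit is transmitted by a \emph{lap} of three successive calls round the triangle, starting and ending at the transmitting agent. Its value is the direction of the lap. A link becomes idle after its call in the last lap, and an agent becomes free after its two calls in that lap.
\end{itemize}
Chairs and guests record the state of their other links, but do not act on it until they are free.

\medskip\noindent
\textbf{No call is misread.} When an agent leaves a session, its two links in that session have become idle. An outstanding invitation under (ii) always comes from a chair. So at the start of (iv), when $v$ and $z$ are both guests, their link is not yet open, idle, or flagged. Agent $z$ makes no call on the open link while it waits. Hence $v$ produces a knock within two calls after opening. If the first of these looks like a flag or an invitation, $z$ does not act on it, as $z$ is not free.

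Knocks occur only in (iv), and only between the two guests of one session. So a guest can tell its role: it is the witness if it receives a knock, and the other end of the link if it is first called by its chair. From then on the three links are reserved and the calls on them occur one after another. Every lap uses each link once, so all three agents see each bit and can count the laps.

\medskip\noindent
\textbf{Items 1 and 2.} After the call from $u$ to $v$ in (iv), these two know the same secrets. Let $\mu$ be the least one. Each of them takes its oldest unhandled message for the other, among those sent before that call, and transmits the letter or reports that there is none. If the message has the name $\mu$, the sender reports this and the name arrives. If it has another name $h$, then $\mu<h$, because the sender knew the secret of $h$. The sender then reports that there is no message, and the name is lost. On leaving the session, each first registers the outcome of its own message and then receives that of the other.

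\medskip\noindent
\textbf{Item 3.} A session has a bounded number of calls. It starts only if its link has an unhandled message, and if it finishes it handles one. There is at most one unfinished session on each link. So there are at most $M$ sessions. A flag under (i) is set only on a link that carries a message, and is removed only by a session, which removes at most three flags. So there are $O(M)$ flags. Links are opened only for messages and for sessions. Finally, every call goes to the addressee of a message, to an earlier partner, or to a witness, and in the last two cases the caller knows the secret of the callee.

\medskip\noindent
\textbf{Item 4.} This is the usual argument for acquiring resources in increasing order. Suppose that no call is permitted. No session is in (iv) or (v), since there some call is always permitted. So every chair is waiting for an acceptance. If there is a chair, let $w$ be the largest agent for whom some chair is waiting. Agent $w$ is not free, by (iii). If $w$ is a chair, it is waiting for a larger agent. If $w$ is a guest, its chair is waiting for a second guest, which is larger than $w$. Both are contradictions. So all agents are free, and by (i) and (ii) no message is unhandled.
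\end{proof}

\end{document}
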